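# Every Neighborhood for Graph Partition or Quadratic Assignment Has Extension Complexity Equal to Its Size, up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a neighborhood can be searched by a linear program of a given size. Orlin and Sharma showed that the O(n²) moves of 2-opt implicitly cover at least (n/2 − 2)! tours, whereas a list of neighbors for the graph partition problem covers nothing but itself. We show that for graph partition, auxiliary variables gain at most a polynomial factor over such a list.

Consider graph partition on n nodes or quadratic assignment on n facilities, with arbitrary real costs, and take any neighborhood with m solutions. Every linear program that searches this neighborhood, with constraints that do not depend on the costs, has at least $m/n^C$ inequalities, where C is an absolute constant. Since m inequalities suffice, the bound is tight up to the polynomial factor. Every semidefinite program of the same kind has order at least $m^{1/7}/n^C$. Both bounds also hold for linear or semidefinite systems that only test local optimality. Thus a neighborhood for these problems has a linear or semidefinite formulation of polynomial size if and only if it has polynomially many solutions. No complexity assumption is used.

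## 1. Introduction

Let **X** be a combinatorial optimization problem with *general linear costs*. An instance consists of a finite set S of vectors and an arbitrary real cost vector c, and the goal is to minimize cx over S. A *neighborhood* of a solution x is a set N(x) ⊆ S that contains x. The solution x is *locally optimal* if no member of N(x) has lower cost.

Orlin and Sharma [2002] introduced the *extended neighborhood* N\*(x). It consists of the solutions that cost at least as much as x in every instance in which x is locally optimal. They proved that

$$N^*(x)=S\cap\big(x+\operatorname{cone}(N(x)-x)\big). \tag{1}$$

The cone in (1) is described by one nonnegative multiplier for each neighbor, but it may contain far more solutions than there are multipliers. For the 2-opt neighborhood of the traveling salesman problem (TSP), it contains at least (n/2 − 2)! tours. For the graph partition problem, on the other hand, every two solutions are adjacent vertices of conv(S), and therefore N\* = N for every N.

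Deineko and Woeginger [2000] observed a similar contrast. Many exponential neighborhoods of the TSP can be searched in polynomial time, while they knew of none for the quadratic assignment problem (QAP). Orlin and Sharma closed their paper by asking whether the two contrasts are related.

The equation N\* = N limits only those descriptions that list the neighbors. A large neighborhood is usually searched by solving an assignment or shortest path problem, that is, by a linear program with variables of its own. Pairwise adjacency does not prevent such a program from being small, as an example in Section 6 shows. We trace both limitations to a different property of graph partition and the QAP: the square of every affine function is an objective. Our results are the following.

1. For graph partition on n nodes and for the QAP on n facilities, every linear program with cost-independent constraints that searches a neighborhood N(x) has at least $|N(x)|/n^C$ inequalities. The constant C is absolute, and nothing is assumed about N(x).

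2. Every semidefinite program of the same kind has order at least $|N(x)|^{1/7}/n^C$.

3. Both bounds hold for relaxations that only avoid reporting an improvement at a globally optimal solution. They also hold for linear or semidefinite tests of local optimality.

4. Both bounds hold for every problem whose solutions can be encoded in $\{0,\dots,n\}^n$ so that all squares of affine functions are objectives.

Section 2 gives the model and the two main theorems, and compares them with earlier work. Section 3 reduces the theorems to statements about unit vectors. Sections 4 and 5 prove the linear and the semidefinite bound. Section 6 applies them to graph partition and the QAP, and Section 7 lists some open questions.

## 2. Search Programs, Optimality Tests and Quadratic Problems

A *system of size r*, where r ≥ 1, is a nonempty set

$$\Omega=\{\omega\in\mathcal A: M(\omega)\succeq0\}.$$

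Here $\mathcal A$ is a finite-dimensional affine space, and M is an affine map into the symmetric matrices of order r. The system is *linear* if M(ω) is always diagonal. A linear system thus has r inequalities, together with any number of variables and equations.

Fix a solution x ∈ S. We consider two uses of a system. In both, the system may depend on S and x in any way, but it does not depend on c.

A *search program at x* is a system Ω with an affine map π such that

$$\pi(\Omega)\subseteq x+\operatorname{cone}(S-x).$$

By Farkas' lemma, this says that minimizing cπ(ω) over Ω never gives a value below cx when x is globally optimal. The program *covers* the solutions in S ∩ π(Ω).

An extended formulation of conv N(x) is a search program that covers N(x). So is any relaxation of conv N(x) that overestimates the best improvement by at most a finite factor. The linear system in (1) is a search program that covers N\*(x).

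An *optimality test at x* is a system Ω with an affine map π into the space of cost vectors. It *accepts* the vectors in π(Ω), and it must accept every c for which x is globally optimal. The test *covers* a solution x′ if cx′ ≥ cx for every accepted c. If a test accepts exactly the costs for which x is locally optimal with respect to N, then it covers exactly N\*(x).

Let n ≥ 2. We call S *quadratic in n variables* if there is a one-to-one encoding $y:S\to\{0,1,\dots,n\}^n$ with the following property. For every affine function ℓ on $\mathbb R^n$, there is a cost vector c such that $cx'-\ell(y(x'))^2$ is the same for all x′ ∈ S.

**Theorem 1.** *There is an absolute constant C with the following property. If S is quadratic in n variables, then a linear search program or linear optimality test of size r covers at most $n^Cr$ solutions.*

**Theorem 2.** *There is an absolute constant C with the following property. If S is quadratic in n variables, then any search program or optimality test of size r covers at most $n^Cr^7$ solutions.*

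We have not optimized the constants. For large n, the proofs allow C = 1600 in Theorem 1 and C = 90 in Theorem 2.

The closest earlier work concerns formulations of a whole polytope. Fiorini et al. [2015] proved that linear formulations of the cut and correlation polytopes have exponential size. Kaibel and Weltge [2015] obtained the bound $1.5^n$ for the correlation polytope, and Braun et al. [2015] treated relaxations of it. Lee, Raghavendra and Steurer [2015] proved the semidefinite bound $2^{\Omega(n^{2/13})}$. Recent preprints give exponential semidefinite bounds for matching, constraint satisfaction and related formulations (OpenAI [2026], Kothari and Lin [2026], arXiv:2612.35578). For solutions of bounded cardinality, Gajarský, Hliněný and Tiwary [2018] showed that the independent sets of size k in a graph need not have a formulation of size $f(k)n^{O(1)}$.

Our theorems allow N(x) = S, but their purpose is to treat an arbitrary subset of S, which may have no symmetry or product structure. The standard way to pass from the whole cube to a subset is Sauer's [1972] lemma. It shows that m binary vectors of length n take all possible values on some set of at least $\log m/\log(n+1)$ coordinates. Even a best possible bound for the whole cube then gives only $m^{1/\log_2(n+1)}$. This is less than n for $m=n^{\log_2 n}$, so it does not exclude small programs for neighborhoods of superpolynomial size. We know of no earlier bound that does so for all neighborhoods.

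## 3. Reduction to Separated Sets of Unit Vectors

From here through Section 5, we assume that n exceeds a sufficiently large absolute constant. Smaller values of n are handled by increasing C, since $|S|\le(n+1)^n$. All constants in the notation O(·) and Ω(·) in these sections are absolute.

The first lemma is the usual factorization argument of Yannakakis [1991], in the form given to it by Gouveia, Parrilo and Thomas [2013] and Fiorini et al. [2015].

**Lemma 1.** *Suppose that a search program or optimality test of size r at x covers the set T. Then there are positive semidefinite matrices $A_{x'}$ and $B_c$, of a common order at most r + 1, such that*

$$c(x'-x)=\operatorname{tr}(A_{x'}B_c)$$

*for every x′ ∈ T and every c for which x is globally optimal. If the system is linear, the matrices can be taken to be diagonal.*

**Proof.** We first find positive semidefinite matrices $\bar M(\omega)$, for ω ∈ Ω, such that every affine function h that is nonnegative on Ω has the form $h(\omega)=\operatorname{tr}(H\bar M(\omega))$ with $H\succeq0$. For a linear system, Farkas' lemma gives this with $\bar M=M\oplus1$ and with H diagonal.

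For a general system, replace $\mathcal A$ by the affine hull of Ω, and choose $\omega_0$ in the relative interior of Ω. For every ω ∈ Ω, the point $\omega_0$ is a proper convex combination of ω and a point of Ω. Hence the kernel of $M(\omega_0)$ lies in the kernel of M(ω) for all ω ∈ Ω, and so for all $\omega\in\mathcal A$. Let M′ be the restriction of M to the orthogonal complement of this kernel. Then M′ defines the same system, and $M'(\omega_0)$ is positive definite. Semidefinite duality gives $h=\operatorname{tr}(H'M')+h_0$ with $H'\succeq0$ and $h_0\ge0$. We take $\bar M=M'\oplus1$.

For a search program, apply this representation to $h(\omega)=c(\pi(\omega)-x)$, and evaluate it at a preimage of x′. For a test, apply it to $h(\omega)=\pi(\omega)(x'-x)$, and evaluate it at a preimage of c. ♦

We write |·| for Euclidean length. A set U of unit vectors in $\mathbb R^n$ is *separated* if $|u-u'|\ge n^{-2}$ and $|u+u'|\ge n^{-2}$ for all distinct u, u′ ∈ U. Comparing volumes gives

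$$|U|\le(1+2n^2)^n\le e^{n^2}. \tag{2}$$

A *grid of spacing β* is a translate of $\beta\mathbb Z^n$.

**Lemma 2.** *In the situation of Lemma 1, suppose that S is quadratic in n variables and that |T| ≥ 2. Then there is a separated set U with $|U|\ge(|T|-1)/(2n^5)$ that has the following properties.*

*(a) If the system is linear, there are probability distributions $\alpha_1,\dots,\alpha_k$ on U, with k ≤ r + 1, and numbers $v_j(g)\ge0$ such that*

$$(g\cdot u)^2=\sum_{j=1}^k v_j(g)\alpha_j(u)\qquad(g\in\mathbb R^n,\ u\in U). \tag{3}$$

*(b) For every η > 0, there are a grid Λ of spacing at most $2\eta n^2$ and positive semidefinite matrices of order at most r + 1 such that*

$$(g\cdot u)^2-\eta^2=\operatorname{tr}(A_uB_g)\qquad(g\in\Lambda,\ u\in U). \tag{4}$$

**Proof.** The vectors z = y(x′) − y(x), for x′ ∈ T∖{x}, are distinct nonzero integer vectors with entries in [−n, n]. Classify them by the position i of the first nonzero entry, the value b of that entry, and the length R. Since R² is an integer between 1 and n³, there are at most $2n^5$ classes.

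Take a largest class, and let U consist of its vectors divided by R. For distinct z and z′ in the class, both z − z′ and z + z′ are nonzero integer vectors. Since R ≤ n², the set U is separated.

For (a), let $\ell(y)=g\cdot(y-y(x))/R$. The solution x is globally optimal for the objective ℓ². A corresponding cost vector satisfies $c(x'-x)=(g\cdot u)^2$ on the chosen class. Apply Lemma 1. Each diagonal position of the matrices $A_{x'}$ defines a nonnegative function on U. We discard the functions that are identically zero and normalize the others.

For (b), let $a\in\mathbb Z^n$ and $\ell(y)=\eta\,(2a\cdot(y-y(x))-1)$. On integer points, ℓ is an odd multiple of η, and ℓ(y(x)) = −η. So x is again globally optimal for ℓ². On the chosen class, ℓ equals g·u with $g=\eta R(2a-e_i/b)$, where $e_i$ is the i-th unit vector. These vectors g form a grid of spacing 2ηR, and Lemma 1 gives (4). ♦

In the next two sections, U is a separated set of m vectors, and γ is the standard Gaussian measure on $\mathbb R^n$.

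## 4. A Lower Bound on the Size of Linear Programs

The left side of (3) falls to zero near the hyperplane g·u = 0. Since the terms on the right are nonnegative, some of the distributions $\alpha_j$ must fall off there as well. We will say that g is a valley of such a distribution. The main step is to show that a distribution with small atoms has few valleys.

For a distribution α on U, we write $E_\alpha$ for expectation over u drawn from α, and we put $\|\alpha\|=\max_u\alpha(u)$. By (2), $\|\alpha\|\ge e^{-n^2}$. We use the parameters

$$K=n^{21},\qquad \tau=K^{-2},\qquad \eta=\tau^6.$$

Our convention for the Fourier transform is $\hat f(\theta)=\int f(s)e^{-i\theta s}\,ds$. Fix a real even Schwartz function $\kappa_0$ such that $0\le\hat\kappa_0\le1$ everywhere and $\hat\kappa_0=1$ on [−1, 1]. Put $\kappa(s)=n^4\kappa_0(n^4s)$. Then $\hat\kappa=1$ on $[-n^4,n^4]$. Moreover, κ and its first four derivatives are at most K in absolute value.

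Fix also a smooth even function ψ ≥ 0 with integral 1 and with support in [−1, 1]. Put $\psi_t(s)=\psi(s/t)/t$ and $\mu=\frac12\int s^2\psi(s)\,ds$. Taylor's theorem gives, uniformly on the real line,

$$\psi_t*\kappa=\kappa+\mu t^2\kappa''+O(Kt^4),\qquad \psi_t'*\kappa=\kappa'+O(Kt^2). \tag{5}$$

We call $g\in\mathbb R^n$ a *valley* of α if

$$\alpha\{u:|g\cdot u|\le\eta\}\le\eta^{5/2}\qquad\text{and}\qquad E_\alpha\,\kappa''(g\cdot u)\ge\tfrac12. \tag{6}$$

Two lemmas prepare the bound on the measure of the valleys. The first is a second-moment estimate of the kind used for random projections by Diaconis and Freedman [1984].

**Lemma 3.** *Let α be a distribution on U, let p : U → [−1, 1], and let f be a Schwartz function. Then*

$$\int\Big|E_\alpha\big[p(u)\,(f-f*\kappa)(g\cdot u)\big]\Big|^2\,d\gamma(g)\le\|\hat f\|_1^2\,\|\alpha\|.$$

**Proof.** By Fourier inversion, the expression inside the absolute value is

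$$\frac1{2\pi}\int_{|\theta|\ge n^4}\hat f(\theta)\,(1-\hat\kappa(\theta))\,E_\alpha\big[p(u)e^{i\theta g\cdot u}\big]\,d\theta.$$

For $|\theta|\ge n^4$, the squared $L^2(\gamma)$ norm of the last factor is

$$\sum_{u,u'}\alpha(u)\alpha(u')p(u)p(u')\,e^{-\theta^2|u-u'|^2/2}\le\|\alpha\|+e^{-n^4/2}\le2\|\alpha\|.$$

The lemma follows from Minkowski's integral inequality. ♦

**Lemma 4.** *For every distribution ν on U and every $z_0\in\mathbb R^n$,*

$$\gamma\big\{z:E_\nu\big[((z-z_0)\cdot u)^2\big]\le n^{-12}\big\}\le2\|\nu\|.$$

**Proof.** Let F be the span of the eigenvectors of $E_\nu[uu^{\mathsf T}]$ whose eigenvalues exceed $n^{-6}$, and let D be its dimension. On the set in question, each of the D coordinates of z in an orthonormal eigenbasis of F lies in a fixed interval of length $2n^{-3}$. So the set has measure at most $n^{-3D}$.

The mean squared distance from u to F under ν is at most $n^{-5}$. Hence at least half of the mass of ν lies within distance $n^{-2}/4$ of F. The projections of these vectors onto F lie in the unit ball and are at least $n^{-2}/2$ apart. By comparing volumes, there are at most $(5n^2)^D$ of them. Therefore $2\|\nu\|\ge(5n^2)^{-D}\ge n^{-3D}$. ♦

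**Lemma 5.** *The valleys of any distribution α on U have Gaussian measure $O(n^4\eta^{-6})\,\|\alpha\|$.*

**Proof.** Call g *regular* if

$$\Big|E_\alpha\big[p(u)\,(f-f*\kappa)(g\cdot u)\big]\Big|\le\eta/n$$

for each $f\in\{\psi_\eta,\psi_\eta',\psi_\tau\}$ and each monomial p of degree at most 2 in the coordinates of u. There are O(n²) such conditions, and $\|\hat f\|_1=O(\eta^{-2})$ in each. By Lemma 3 and Markov's inequality, the vectors that are not regular have measure $O(n^4\eta^{-6})\|\alpha\|$. It remains to bound the measure of the set V of regular valleys.

*Step 1. Estimates at one regular valley.* Let g ∈ V, let w be a unit vector, and let j ∈ {0, 1, 2}. The absolute values of the coefficients of the polynomial $(w\cdot u)^j$ sum to at most n. So for each of the three functions f, replacing f by $f*\kappa$ changes $E_\alpha[(w\cdot u)^jf(g\cdot u)]$ by at most η.

The functions $\psi_\eta$ and $\psi_\eta'$ vanish outside [−η, η], and they are $O(\eta^{-1})$ and $O(\eta^{-2})$ respectively. Using (5) and the first condition of (6), we obtain

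$$E_\alpha\big[(w\cdot u)^j\kappa(g\cdot u)\big]=O(\eta),\qquad E_\alpha\big[(w\cdot u)\,\kappa'(g\cdot u)\big]=O(\eta^{1/2}). \tag{7}$$

Now take $f=\psi_\tau$. By (5), (7) and $\eta\le K\tau^4$,

$$E_\alpha\big[(w\cdot u)^j\psi_\tau(g\cdot u)\big]=\mu\tau^2E_\alpha\big[(w\cdot u)^j\kappa''(g\cdot u)\big]+O(K\tau^4). \tag{8}$$

For j = 0, the second condition of (6) gives $E_\alpha\psi_\tau(g\cdot u)\ge\mu\tau^2/4$. We may therefore define a distribution

$$\nu_g(u)=\frac{\alpha(u)\,\psi_\tau(g\cdot u)}{E_\alpha\psi_\tau(g\cdot u)},\qquad\text{and it satisfies}\qquad\|\nu_g\|=O(\tau^{-3})\,\|\alpha\|. \tag{9}$$

*Step 2. Two nearby regular valleys.* Suppose that g and g + h both belong to V, with 0 < |h| ≤ τ. Taylor's theorem gives

$$E_\alpha\kappa((g+h)\cdot u)=E_\alpha\kappa(g\cdot u)+E_\alpha\big[(h\cdot u)\kappa'(g\cdot u)\big]+\tfrac12E_\alpha\big[(h\cdot u)^2\kappa''(g\cdot u)\big]+O(K\tau^3).$$

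By (7), the left side and the first two terms on the right are $O(\eta^{1/2})=O(\tau^3)$. Hence

$$E_\alpha\big[(h\cdot u)^2\kappa''(g\cdot u)\big]=O(K\tau^3).$$

Apply (8) with j = 2 and w = h/|h|, and multiply by |h|². This gives $E_\alpha[(h\cdot u)^2\psi_\tau(g\cdot u)]=O(K\tau^5)$. Consequently,

$$E_{\nu_g}\big[(h\cdot u)^2\big]=O(K\tau^3)=O(\tau^2/K). \tag{10}$$

*Step 3. The measure of V.* Put $\rho=\tau/(2n^2)$. Write a standard Gaussian vector as $\sqrt{1-\rho^2}\,g'+\rho z$, where g′ and z are independent standard Gaussian vectors. Markov's inequality for $e^{|z|^2/4}$ shows that |z| > n² has probability at most $2^{n/2}e^{-n^4/4}\le\|\alpha\|$.

Fix g′, and let Z be the set of vectors z with |z| ≤ n² that produce a member of V. If Z is nonempty, choose $z_0\in Z$, and let g be the member of V that it produces. For every z ∈ Z, the vector $h=\rho(z-z_0)$ has length at most τ. So (10) gives

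$$E_{\nu_g}\big[((z-z_0)\cdot u)^2\big]=O(n^4/K)\le n^{-12}.$$

By Lemma 4 and (9), $\gamma(Z)=O(\tau^{-3})\|\alpha\|$. Averaging over g′ gives $\gamma(V)=O(\tau^{-3})\|\alpha\|$, which is within the claimed bound. ♦

We finish with a weighting of the entries of (3), in the manner of the hyperplane separation bound (see Rothvoss [2017]).

**Proposition 1.** *If (3) holds, then $m=O(n^{1579})\,k$.*

**Proof.** Define

$$W(s)=\kappa''(s)-\tfrac12-K\eta^{-5/2}\,\mathbf 1_{[-\eta,\eta]}(s).$$

Then W ≤ K everywhere. If g is not a valley of α, then one of the conditions in (6) fails, and in either case $E_\alpha W(g\cdot u)\le0$.

Let φ be the standard normal density. Integration by parts gives

$$\int\kappa''(s)\,s^2\varphi(s)\,ds=\int\kappa(s)\,(s^2\varphi(s))''\,ds.$$

Since $\int\kappa_0=1$, this tends to 2φ(0) > 0.79 as n grows. Also $\int_{-\eta}^{\eta}s^2\varphi(s)\,ds\le\eta^3$ and $K\eta^{1/2}=K^{-5}$. Hence $\int W(s)s^2\varphi(s)\,ds\ge1/4$. Each g·u is a standard normal variable, so the function

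$$G(g)=\sum_{u\in U}(g\cdot u)^2\,W(g\cdot u)$$

has Gaussian mean at least m/4.

If |g| > K, then $G(g)\le K^{-1}|g|^2\sum_u(g\cdot u)^2$. This region therefore contributes at most m(n + 2)/K ≤ m/8 to the mean.

Suppose that |g| ≤ K. Evaluating (3) at a largest atom of $\alpha_j$ shows that $v_j(g)\le K^2/\|\alpha_j\|$. Thus

$$G(g)=\sum_{j=1}^k v_j(g)\,E_{\alpha_j}W(g\cdot u)\le K^3\sum_{j=1}^k\frac{\mathbf 1[g\text{ is a valley of }\alpha_j]}{\|\alpha_j\|}.$$

Integrating and applying Lemma 5, we obtain $m/8=O(K^3n^4\eta^{-6})\,k=O(n^{1579})\,k$. ♦

Theorem 1 follows from Lemma 2(a) and Proposition 1.

## 5. A Lower Bound on the Size of Semidefinite Programs

The matrix in (3) has a semidefinite factorization of order n, so here we need (4). The functions in (4) are weighted versions of the knapsack function of Grigoriev [2001], which was also used by Lee, Raghavendra and Steurer [2015]. They are nonnegative when g is on the grid, but they often take negative values when g is a random real vector.

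From a small factorization we will construct a set of vectors g that misses the grid, has substantial measure, and is described by polynomials of low degree. The next lemma shows that no such set exists. It is a Gaussian form of the lattice point argument of Davenport [1951].

**Lemma 6.** *Let Γ be an open subset of $\mathbb R^n$ that misses a grid of spacing β. Suppose that on each line parallel to a coordinate axis, Γ has at most t boundary points relative to that line. Then γ(Γ) ≤ ntβ.*

**Proof.** Draw g from γ, and round its coordinates one at a time to the nearest grid values. The final vector is outside Γ. So if g ∈ Γ, then some step, say the i-th, moves from a point of Γ to a point outside Γ.

The line on which step i moves is determined by the coordinates of g other than $g_i$. Given those coordinates, the step can leave Γ only if $g_i$ is within β/2 of one of at most t values. This has probability at most tβ. Summing over i proves the lemma. ♦

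Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $\|\cdot\|_2$ be the $L^2$ norm for the standard normal distribution. We use two standard identities (see O'Donnell [2014], Chapter 11):

$$\int h_j(g\cdot u)\,h_l(g\cdot u')\,d\gamma(g)=\delta_{jl}\,(u\cdot u')^j,\qquad s\,h_j(s)=\sqrt{j+1}\,h_{j+1}(s)+\sqrt j\,h_{j-1}(s).$$

We put $d=n^7$ and write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 7.** *Suppose that $\|w\|_2$ is finite and that w is orthogonal to all polynomials of degree at most d − 2. Let $M_u$, for u ∈ U, be matrices of a common order with $\|M_u\|_F\le1$. Then*

$$\int\Big\|\sum_{u\in U}w(g\cdot u)M_u\Big\|_F^2\,d\gamma(g)\le2m\|w\|_2^2.$$

**Proof.** Since U is separated, $|u\cdot u'|\le1-n^{-4}/2$ for distinct u and u′. By (2), $|u\cdot u'|^{d-1}\le1/m$. Expanding w in Hermite polynomials shows that the mean of $w(g\cdot u)w(g\cdot u')$ is at most $\|w\|_2^2/m$ in absolute value. So the diagonal terms of the squared norm contribute at most $m\|w\|_2^2$ in total, and so do the other terms. ♦

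**Proposition 2.** *Let k be a positive integer, and let $\eta=1/(n^{13}k)$. Suppose that (4) holds on a grid of spacing at most $2\eta n^2$, with positive semidefinite matrices of order at most k. Then $m<n^{84}k^7$.*

**Proof.** Suppose to the contrary that $m\ge n^{84}k^7$. Then

$$\eta^5m\ge n^{19}k^2. \tag{11}$$

*Step 1. Normalization.* Compress all matrices to the range of $\sum_uA_u$. After a congruence applied to the $A_u$, and the inverse congruence applied to the $B_g$, we may assume that the average of the $A_u$ is the identity. Averaging (4) over u then gives

$$\operatorname{tr}B_g\le|g|^2\qquad(g\in\Lambda). \tag{12}$$

At least half of the vectors u satisfy $\operatorname{tr}A_u\le2k$, and hence $\|A_u\|_F\le2k$. Let $U_1$ be the set of these vectors. All sums below are over $U_1$.

*Step 2. A set that misses the grid.* Let χ be the indicator function of [−η/2, η/2], and let p be its orthogonal projection onto the polynomials of degree at most d. Each of $\|\chi\|_2^2$, $\|p\|_2^2$ and $\|p-\chi\|_2^2$ is at most η. Define

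$$P(g)=\sum_u p(g\cdot u)A_u,\qquad Q(g)=\sum_u p(g\cdot u)\big((g\cdot u)^2-\eta^2\big).$$

Put $\varepsilon=n^2k\sqrt{\eta m}$, and let

$$\Gamma=\{g\in\mathbb R^n: P(g)+\varepsilon I\succ0,\ \ Q(g)+\varepsilon|g|^2<0\}.$$

If g ∈ Λ and P(g) + εI is positive definite, then (4) and (12) give

$$Q(g)=\operatorname{tr}(P(g)B_g)\ge-\varepsilon|g|^2.$$

Thus Γ misses Λ.

On a line that meets Γ, the polynomial $\det(P(g)+\varepsilon I)\cdot(Q(g)+\varepsilon|g|^2)$ is not identically zero. It has degree at most kd + d + 2 ≤ 3kd, and it vanishes at every boundary point of Γ on that line. By Lemma 6,

$$\gamma(\Gamma)\le n\cdot3kd\cdot2\eta n^2=6n^{-3}. \tag{13}$$

*Step 3. The set has larger measure than (13) permits.* Draw g from γ. Define $P_0$ and $Q_0$ in the same way as P and Q, with χ in place of p, and put $X=\sum_u\chi(g\cdot u)$. Then

$$P_0(g)\succeq0,\qquad Q_0(g)\le-\tfrac34\eta^2X. \tag{14}$$

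The mean of X lies between two positive constant multiples of ηm. For distinct u and u′, the joint density of g·u and g·u′ is at most $1/\big(2\pi\sqrt{1-(u\cdot u')^2}\big)\le n^2$. So the mean of X² is at most $\eta m+n^2\eta^2m^2$. This is $O(n^2\eta^2m^2)$, because ηm ≥ 1 by (11). By the Paley–Zygmund inequality, X is at least half of its mean with probability $\Omega(n^{-2})$.

By Lemma 7, the mean of $\|P-P_0\|_F^2$ is at most $8k^2\eta m$. Next consider $w(s)=(p(s)-\chi(s))(s^2-\eta^2)$. It is orthogonal to all polynomials of degree at most d − 2. Two applications of the Hermite recurrence give $\|s^2p\|_2=O(d)\|p\|_2$, and so $\|w\|_2^2=O(d^2\eta)$. By Lemma 7 again, the mean of $(Q-Q_0)^2$ is $O(d^2\eta m)$.

Markov's inequality now shows that the three inequalities

$$\|P-P_0\|_F<\varepsilon,\qquad|Q-Q_0|\le n^9\sqrt{\eta m},\qquad|g|^2\le n^5$$

all hold except with probability $O(n^{-4})$. With probability $\Omega(n^{-2})$, they hold and X is at least half of its mean. In that event, (14) shows that P + εI is positive definite and that

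$$Q(g)+\varepsilon|g|^2\le-\Omega(\eta^3m)+2n^9k\sqrt{\eta m}.$$

The right side is negative by (11). Hence $\gamma(\Gamma)=\Omega(n^{-2})$, which contradicts (13). ♦

Theorem 2 follows from Lemma 2(b) and Proposition 2, with k = r + 1.

## 6. Neighborhoods for Graph Partition and Quadratic Assignment

We now check that the two problems of the introduction are quadratic.

**Graph Partition Problem**

INPUT: Real weights on the edges of the complete graph on n nodes, where n is even.

OBJECTIVE: Split the nodes into two halves so as to minimize the total weight of the edges between them.

A solution is the incidence vector x of its cut. Let y be the incidence vector of the half that does not contain node 1. Then $y_1=0$, and for distinct i, j ≠ 1,

$$y_i^2=y_i=x_{1i},\qquad y_iy_j=\tfrac12(x_{1i}+x_{1j}-x_{ij}).$$

So every quadratic polynomial in y is an affine function of x, and S is quadratic in n variables. The same argument applies to the maximum cut problem with real weights.

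**Quadratic Assignment Problem**

INPUT: Real matrices $(f_{ij})$ and $(d_{ab})$ of order n.

OBJECTIVE: Find a permutation σ that minimizes $\sum_{i,j}f_{ij}\,d_{\sigma(i)\sigma(j)}$.

We need only the single distance matrix $d_{ab}=ab$. With this matrix, the problem has general linear costs f, and σ is represented by the vector with entries σ(i)σ(j). Put y = (σ(1), …, σ(n)). The entries of y have a fixed nonzero sum, so on these vectors every affine function agrees with a linear function g·y. Its square is the objective given by $f_{ij}=g_ig_j$. Hence S is quadratic in n variables. The same is true of the usual linearization of the QAP, which has one variable for each pair of assignments, because its costs include these objectives.

**Theorem 3.** *There is an absolute constant C with the following property. Let n ≥ 2, and let N(x) be any neighborhood for graph partition on n nodes, or for the QAP on n facilities in either of the two representations above.*

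*(a) The least size of a linear extended formulation of conv N(x) lies between $|N(x)|/n^C$ and |N(x)|.*

*(b) The least size of a semidefinite extended formulation lies between $|N(x)|^{1/7}/n^C$ and |N(x)|.*

*The same bounds hold for search programs that cover N(x), and for tests that accept exactly the costs for which x is locally optimal.*

**Proof.** The lower bounds are Theorems 1 and 2. For the upper bounds, describe conv N(x) with one nonnegative multiplier for each neighbor, and test local optimality with one inequality for each neighbor. ♦

**Corollary 1.** *A family of neighborhoods for graph partition or the QAP has linear or semidefinite extended formulations of size polynomial in n if and only if the number of neighbors is polynomial in n.*

**Corollary 2.** *For k < n/4, a linear extended formulation of the graph partition neighborhood that exchanges up to k nodes from each half has at least $\binom{n/2}{k}^2/n^C$ inequalities. For fixed k, the exponent 2k of complete enumeration can therefore be reduced by at most an absolute constant.*

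We return to the question of Orlin and Sharma. The squares that give Theorem 3 also give the equation N\* = N. The adjacency in the next proposition is known for cuts (Barahona and Mahjoub [1986]) and for graph partition (Orlin and Sharma [2002]). We include the argument to show the common cause.

**Proposition 3.** *Suppose that S is quadratic and that no three of the vectors y(x) are collinear. Then every two solutions are adjacent vertices of conv(S), and N\* = N for every neighborhood N.*

**Proof.** A sum of squares of affine functions of y is an objective, up to a constant. Such a sum can be chosen to vanish exactly at y(x), or exactly on the line through y(x) and y(x′). So every solution is a vertex, and every two solutions span an edge. Theorem 7 of Orlin and Sharma [2002] states that these two properties imply N\* = N for general linear costs. ♦

The hypothesis holds for both of our problems, since in each case the vectors y(x) lie on a sphere.

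**Example 1.** Adjacency alone does not imply the conclusion of Theorem 1. Let $S=\{(i,i^2,i^3,i^4):1\le i\le m\}$. Its convex hull is a cyclic polytope in which every two vertices are adjacent, so N\* = N for every N. Nevertheless, Bogomolov et al. [2015] give a linear formulation of this polytope of size O(log² m).

**Example 2.** Some polynomial factor is necessary in Theorem 1. The set $S=\{(i,i^2):1\le i\le n\}$ is quadratic in n variables, with y = (i, 0, …, 0). It has n solutions, and the same authors give a linear formulation of its convex hull of size O(log n).

## 7. Conclusions

For the TSP, a linear system with O(n²) inequalities can cover factorially many solutions. We have shown that for graph partition and the QAP, a linear system covers at most a polynomial multiple of its own size, however the neighborhood and the auxiliary variables are chosen. A semidefinite system covers at most a polynomial in n and its size. These bounds and the equation N\* = N of Orlin and Sharma all come from the presence of squares among the objectives.

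The bounds concern systems whose constraints are independent of the costs. They are not lower bounds on the running time of arbitrary algorithms, and they do not address restricted classes of costs such as unweighted graphs.

We do not know the best exponent of r in Theorem 2. We also do not know how far the factor $n^C$ in Theorem 1 can be reduced for graph partition. A small value of C would make Corollary 2 informative for the exchange sizes used in practice.

## References

Barahona, F., and A. R. Mahjoub. 1986. On the cut polytope. *Mathematical Programming* **36**, 157–173.

Bogomolov, Y., S. Fiorini, A. Maksimenko, and K. Pashkovich. 2015. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry* **53**, 809–816.

Braun, G., S. Fiorini, S. Pokutta, and D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* **40**, 756–772.

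Davenport, H. 1951. On a principle of Lipschitz. *Journal of the London Mathematical Society* **26**, 179–183.

Deineko, V. G., and G. J. Woeginger. 2000. A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. *Mathematical Programming* **87**, 519–542.

Diaconis, P., and D. Freedman. 1984. Asymptotics of graphical projection pursuit. *Annals of Statistics* **12**, 793–815.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* 2026. Preprint, arXiv:2612.35578.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* **62**(2), Article 17.

Gajarský, J., P. Hliněný, and H. R. Tiwary. 2018. Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics* **248**, 56–67.

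Gouveia, J., P. A. Parrilo, and R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* **38**, 248–264.

Grigoriev, D. 2001. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity* **10**, 139–154.

Kaibel, V., and S. Weltge. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* **53**, 397–401.

Kothari, P. K., and A. D. Lin. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. Preprint, arXiv:2612.02300.

Lee, J. R., P. Raghavendra, and D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

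Orlin, J. B., and D. Sharma. 2002. The extended neighborhood: definition and characterization. Working Paper 4392-02, MIT Sloan School of Management.

Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *Journal of the ACM* **64**(6), Article 41.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* **13**, 145–147.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**, 441–466.
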